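# Sharp limits of censored quantile correlation screening without bounded covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Liu and Chen (2020) showed that censored quantile correlation screening (cQC-SIS) retains bounded covariates with index of order $n^{-\kappa}$, $\kappa<1/2$, when $\log p=o(n^{1-2\kappa})$. We determine how far this can be improved when boundedness is dropped. Suppose that $d$ of $p$ covariates are kept, that $L=\log(p/d)$ satisfies $\log^4n\ll L\ll n$, and that censoring is independent, with rate at most $\rho$ bounded away from one. Suppose also that at most $d/2$ covariates depend marginally on the survival time, and that these have finite variance. In the worst case, the index that cQC-SIS needs in order to retain a given covariate has exact order
$$\frac Ln+\sqrt{\frac{\rho L}{n\log(n/L)}}.$$
For fixed $\rho>0$ and $0<\kappa<1/2$, the published range of dimensions can thus be enlarged by a factor $\log n$ in $L$, and no more. Changing only the variance estimator of the covariate lowers the requirement to order $L/n$, which no procedure can improve. A key tool is an exponential inequality for the null distribution, valid for every sample size, covariate distribution and censoring pattern.

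**KEYWORDS** Anderson–Darling statistic; censored quantile correlation; heavy tails; minimax lower bound; sure screening property

## 1. Introduction

Survival studies often record far more covariates than subjects. Following Fan and Lv (2008), it is usual to rank the covariates by a marginal index and keep the highest ones. The resolution of such a method is set by the largest values that irrelevant covariates reach by chance. Heavy tails can inflate these values (Delaigle and Hall 2012). Rare binary features, such as mutation indicators, raise the same concern, since they take large values once standardized.

Many indices are available for right censored data. He, Wang, and Hong (2013) used marginal quantile regression. Song et al. (2014) and Zhou and Zhu (2017) used inverse probability weighting, and Wu and Yin (2015) used the redistribution of mass of Efron (1967) and Portnoy (2003). More recently, Yang, Yuan, and Yin (2025) studied censored distance correlations. Chen, Peng, and Zhou (2026) adapted Chatterjee's correlation and obtained an error exponent $n^{1-2\kappa}$ under a follow-up condition. Methods that rank the covariate values need no moment conditions, but they target a different index from the one studied here.

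Liu and Chen (2020) combined redistribution of mass with the quantile correlation of Li, Li, and Tsai (2015), extending Ma and Zhang (2016). Their sure screening theorem also has exponent $n^{1-2\kappa}$. Since their index is a squared correlation, one might expect the true exponent to be $n^{1-\kappa}$. They also assume bounded standardized covariates, a condition they present as a technical convenience.

We show that for their procedure one cannot both drop this condition and reach the exponent $n^{1-\kappa}$, unless censoring is very rare. We obtain three results. First, we prove a finite-sample null inequality with a sharp exponent and no condition on the covariate. Second, under the independent censoring, sparsity and dimension conditions of Section 2, we find the exact worst-case order of the signal that cQC-SIS needs. Any fixed positive censoring rate replaces the uncensored order by nearly its square root. Third, under the same conditions, we give a correction that targets the same population index and is minimax rate optimal with only finite variances. We know of no earlier result of these kinds for this index.

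Section 2 defines the procedures and states the theorems. Section 3 gives the examples behind the lower bounds, and Section 4 discusses what remains open. Proofs are in the appendix.

## 2. Screening approaches and their limits

Let $T$ be the survival time, with distribution function $F$, and let $C$ be the censoring time. We observe $n$ independent copies of $Y=T\wedge C$, $\delta=I(T\le C)$ and $X=(X_1,\dots,X_p)^\top$. For $0<\tau<1$, the weight-adjusted check function of Liu and Chen can be written as
$$\phi_\tau=\tau-1+w_\tau,\qquad w_\tau=\begin{cases}I\{F(Y)\ge\tau\},&\delta=1,\\ \min[1,(1-\tau)/\{1-F(Y)\}],&\delta=0.\end{cases}$$
Their screening index is $\omega_k=\int_0^1\operatorname{corr}^2(X_k,\phi_\tau)\,d\tau$.

Let $\hat F=1-\hat S$ be the Kaplan–Meier estimator, and obtain $\hat\phi_{\tau i}$ and $\hat w_{\tau i}$ by substituting it for $F$. With $\tau_j=j/n$, the estimated index is
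$$\hat\omega_k=\frac1n\sum_{j=1}^{n-1}\frac{\widehat{\operatorname{cov}}^2(X_k,\hat\phi_{\tau_j})}{\hat\sigma_k^2\,\hat v_j}.\tag{1}$$
Here $\hat\sigma_k^2$ and $\hat v_j$ are the sample variances of $X_k$ and $\hat\phi_{\tau_j}$, so covariates are standardized by sample moments, as in their data analysis. Sample moments have divisor $n$, and $0/0=0$. The cQC-SIS set $\hat{\mathcal M}$ consists of the $d$ covariates with the largest $\hat\omega_k$.

Our correction borrows from the log-rank test the idea of measuring spread within risk sets. With $N(u)=\sum_iI(Y_i\ge u)$, put
$$\check\sigma_k^2=\max_{u\le Y_{(n)}}\frac{\hat S(u-)}{N(u)}\sum_{i:Y_i\ge u}(X_{ik}-\bar X_k)^2,\qquad \check\omega_k=\frac{\hat\sigma_k^2}{\check\sigma_k^2}\,\hat\omega_k.\tag{2}$$
Let $\check{\mathcal M}$ consist of the $d$ covariates with the largest $\check\omega_k$. The population version of $\check\sigma_k^2$ is $\sup_uE\{(X_k-EX_k)^2I(T\ge u)\}=\operatorname{Var}(X_k)$, so the target is still $\omega_k$. We always have $\check\sigma_k\ge\hat\sigma_k$, with equality if nothing is censored.

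Call $X_k$ *null* if it is independent of $T$, and set $\omega_k=0$ in that case. The model and the index $k$ may change with $n$, subject to the following conditions:

(A1) $F$ is continuous, $C$ is independent of $(T,X)$, and $P(\delta=0)\le\rho_n\le\rho_0$ for a constant $\rho_0<1$;

(A2) At most $d/2$ covariates are non-null, where $d\ge2$, and each of them has finite variance;

(A3) $L=\log(p/d)$ satisfies $L/\log^4n\to\infty$ and $L/n\to0$.

Condition (A1) places no requirement on the length of follow-up. Condition (A2) leaves the distributions of the null covariates, and the dependence among them, unrestricted. Condition (A3) covers $\log p=n^a$ for all $0<a<1$ when $d\le n$.

The first theorem concerns a close relative of $n\hat\omega_k$. Let $\mu_i$ be the uniform distribution on $(\hat F(Y_i-),\hat F(Y_i))$ if $\delta_i=1$, and on $(\hat F(Y_i),1)$ otherwise. Define
$$\tilde\phi_{\tau i}=\tau-\mu_i(0,\tau),\qquad A_k=\sum_{j=1}^{n-1}\frac{\widehat{\operatorname{cov}}^2(X_k,\tilde\phi_{\tau_j})}{\hat\sigma_k^2\,\tau_j(1-\tau_j)}.$$
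Without censoring, $n\hat\omega_k\le A_k$.

**Theorem 1.** *Assume (A1), and let $X_k$ be null and $n\ge2$. Conditionally on the responses and on the unordered values of $X_{1k},\dots,X_{nk}$,*
$$Ee^{\beta A_k}\le\frac1{1-\beta}\quad(0<\beta<1),\qquad P(A_k\ge x)\le xe^{1-x}\quad(x\ge1).$$
*The supremum of $Ee^{\beta A_k}$ over $n$ and these conditioning values is at least $(2/e+o(1))/(1-\beta)$ as $\beta\uparrow1$.*

For a binary covariate and no censoring, $A_k$ is Pettitt's (1976) two-sample version of the Anderson–Darling (1952) statistic. Agrawal (2020) proved a bound of similar form for the multinomial likelihood ratio. Our proof starts from an inequality of Onofri type.

The next theorem gives the exact limit of cQC-SIS. Put
$$r_n=\frac Ln+\sqrt{\frac{\rho_nL}{n\log(n/L)}}.$$

**Theorem 2.** *Assume (A1)–(A3).*

*(i) If $\omega_k/r_n\to\infty$, then $P(k\in\hat{\mathcal M})\to1$.*

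*(ii) There are $c=c(\rho_0)>0$ and models satisfying these conditions, with independent covariates and a single active covariate $X_k$, such that $\omega_k\ge cr_n$ and $P(k\in\hat{\mathcal M})\to0$.*

Take $\rho_n$ fixed and positive, $d\le n$, and signals of size at least $n^{-\kappa}$. For $0<\kappa<1/2$, cQC-SIS succeeds if $\log p=o(n^{1-2\kappa}\log n)$, and can fail once $\log p$ exceeds a constant multiple of $n^{1-2\kappa}\log n$. For $\kappa\ge1/2$ it can fail throughout the range (A3).

**Theorem 3.** *Assume (A1)–(A3), and fix $\epsilon\in(0,1)$.*

*(i) If $n\omega_k/L\to\infty$, then $P(k\in\check{\mathcal M})\to1$.*

*(ii) For every procedure that keeps at most $d$ covariates, there are uncensored models with a single active covariate, of index $(1-\epsilon)L/n$, that is kept with probability tending to zero.*

*(iii) If $\rho_n=0$, $\omega_k\ge(1+\epsilon)L/n$ and $X_k$ has kurtosis $o(n)$, then $P(k\in\hat{\mathcal M})\to1$.*

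The corrected procedure therefore allows $\log p=o(n^{1-\kappa})$ for every $\kappa<1$, and this order is optimal. Without censoring, even the constant is optimal under the kurtosis condition.

These statements concern one covariate at a time. They give the sure screening property when the number of active covariates is bounded. In general, they show that the expected fraction missed among covariates of the stated strength tends to zero.

## 3. Least favorable examples

In all three examples $T$ is uniform on $(0,1)$ and
$$X_1=\gamma\sqrt{12}\,(T-1/2)+\sqrt{1-\gamma^2}\,\varepsilon,\tag{3}$$
where $\varepsilon$ is standard normal and independent of $T$. The other covariates are independent and identically distributed, and independent of $(T,X_1)$. Conditions (C1)–(C3) of Liu and Chen hold, and an increasing transformation can give $T$ any smooth positive density. If no censoring occurs before $\tau$, then
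$$\operatorname{corr}^2(X_1,\phi_\tau)=3\gamma^2\tau(1-\tau).\tag{4}$$

For the first two examples, assume $\rho_n\ge(L/n)\log(n/L)$, so that the second term of $r_n$ is the larger one. Fix $\nu\ge2$ and put
$$m_n=\frac{L}{4\nu\log(n/L)},\qquad t_n=\sqrt{\frac{\rho_nm_n}{n}},\qquad B_n=\sqrt{\frac n{m_n}}.$$
Then $t_n\asymp r_n$ and $t_n/\rho_n\to0$. The null covariates have mean zero and variance one, and satisfy
$$P(B_n/2\le X_2\le2B_n)\ge B_n^{-\nu}\tag{5}$$
for large $n$. A standardized Student distribution with $\nu-1>2$ degrees of freedom qualifies, so no fixed number of moments prevents the failure below. A standardized Bernoulli variable with frequency $m_n/n$ also qualifies.

**Example 1.** Let $C=1$ with probability $t_n/\rho_n$, and $C=1-\rho_n$ otherwise. This is a study that closes at a fixed time, except for a small subcohort followed to the end.

**Example 2.** Let $\rho_n=\rho$ be fixed and let $C$ be uniform on $(1-\rho,1)$. Here the law of $(T,C)$ does not depend on $n$.

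**Proposition 1.** *Assume (A3). There is an absolute constant $c_0>0$ such that $P(1\in\hat{\mathcal M})\to0$ in Example 1 with $\gamma^2=c_0t_n$, and in Example 2 with $\gamma^2=c_0t_n/\log n$.*

By (4), $\omega_1$ is at least a constant multiple of $\gamma^2$ in both cases. The failure comes from the last $m_n$ or so subjects at risk. They account for much of the variance of $\hat\phi_\tau$ over a range of levels of length $t_n$. A null covariate that happens to be large on them is strongly correlated with $\hat\phi_\tau$ throughout that range. The proof also covers the grid from $0.05$ to $\hat F(Y_{(n)})$ used in Liu and Chen's simulations.

**Example 3.** There is no censoring, the null covariates are standard normal, and $\gamma^2=2(1-\epsilon)L/n$. By (4), $\omega_1=(1-\epsilon)L/n$. With the position of the active covariate unknown, this example gives Theorem 3(ii).

## 4. Discussion

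Redistribution of mass is harmless in itself, since Theorem 1 holds for every censoring pattern. The loss in Theorem 2 comes from dividing by $\hat v_j$, which can be much smaller than $\tau_j(1-\tau_j)$ at levels near one. Correction (2) removes this loss without discarding those levels.

We have not determined the exact constant in Theorem 3 under censoring, or whether the factor $x$ in Theorem 1 is necessary. Theorems 2 and 3 do not cover polynomial $p$, covariate-dependent censoring, or the simultaneous retention of a growing active set.

## Appendix: Proofs of the theorems

Write $\ell=\log n$, and drop the index $k$ when one covariate is considered. Constants in $\lesssim$ depend only on $\rho_0$ unless stated otherwise. Almost surely no death is tied with another observation.

### A.1. The exponential inequality

The first lemma is the rotationally symmetric case of Onofri's (1982) inequality with two antipodal singularities; see Mancini (2016). We include a short proof.

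**Lemma 1.** *Let $\xi$ have the standard logistic distribution function $\Lambda$, and put $\psi_\xi=I(\xi\le\cdot)-\Lambda\in L^2(\mathbb R)$. For $0\le s<1$ and $h\in L^2(\mathbb R)$,*
$$E\exp\{s\|\psi_\xi\|^2+2\langle h,\psi_\xi\rangle\}\le\frac1{1-s}\exp\frac{\|h\|^2}{1-s}.$$

*Proof.* Direct integration gives $\|\psi_y\|^2=-1-\log\Lambda'(y)$. Let $q$ be the density proportional to $\Lambda'$ times the exponential on the left. It has exponentially decaying tails. Let $Q$ be its distribution function, $\alpha=\|Q-\Lambda\|^2$ and $b=\int Q(1-Q)$. Then $\int q(y)\|\psi_y\|^2dy=\alpha+b$.

The relative entropy of $q$ with respect to the density $Q(1-Q)/b$ is nonnegative, and $\int q\log\{Q(1-Q)\}=-2$. Hence $\int q\log q\ge-2-\log b$, and
$$\int q\log(q/\Lambda')\ge\alpha+b-1-\log b.$$
The logarithm of the expectation equals $s(\alpha+b)+2\langle h,Q-\Lambda\rangle-\int q\log(q/\Lambda')$. It is therefore at most
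$$\{2\|h\|\sqrt\alpha-(1-s)\alpha\}+\{1+\log b-(1-s)b\}\le\frac{\|h\|^2}{1-s}-\log(1-s).\qquad\square$$

**Proof of Theorem 1.** For $g\in L^2(\mathbb R)$ and $z>a_i^2$, Lemma 1 with $s=a_i^2/z$ and $h=a_ig/z$ gives
$$\frac1zE\exp\frac{\|g+a_i\psi_\xi\|^2}{z}\le\frac1{z-a_i^2}\exp\frac{\|g\|^2}{z-a_i^2}.$$
Iterating from $z=1/\beta$, for independent $\xi_i$ and any unit vector $a$,
$$E\exp\Big\{\beta\Big\|\sum_ia_i\psi_{\xi_i}\Big\|^2\Big\}\le\frac1{1-\beta}.\tag{6}$$

Now let $\sum_ia_i=0$, and let $a_\pi$ list the $a_i$ in increasing order of the $\xi_i$. On $[\xi_{(j)},\xi_{(j+1)})$, the function $\sum_ia_i\psi_{\xi_i}$ equals the $j$th partial sum of $a_\pi$. The order statistics are independent of the uniform permutation $\pi$, and
$$E(\xi_{(j+1)}-\xi_{(j)})=\binom nj\int_0^1u^{j-1}(1-u)^{n-j-1}du=\frac n{j(n-j)}.$$
The conditional mean of the squared norm in (6), given $\pi$, is thus $\mathcal Q(a_\pi)$, where
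$$\mathcal Q(a)=\sum_{j=1}^{n-1}\frac{n(a_1+\dots+a_j)^2}{j(n-j)}.$$
By Jensen's inequality, $Ee^{\beta\mathcal Q(a_\pi)}\le1/(1-\beta)$.

Next, $\sum_i\mu_i$ has constant density $n$ on $(0,1)$, which is Efron's self-consistency. Indeed, on the interval belonging to a death at $u$, its density is
$$N(u)/\hat S(u-)+\sum_{Y_i<u}(1-\delta_i)/\hat S(Y_i).$$
This expression starts at $n$ and is unchanged as $u\le Y_{(n)}$ passes a death or a censoring time. If the last observation is censored, the same count gives density $n$ above $\hat F(Y_{(n)})$. The matrix $\mathbf P_{ji}=\mu_i(\tau_{j-1},\tau_j)$ is therefore doubly stochastic.

Assume $\hat\sigma>0$, and put $a_i=(X_i-\bar X)/(\sqrt n\hat\sigma)$. Under our conditioning, $a$ is a uniformly permuted centered unit vector. Moreover,
$$Z_j:=\langle a,\tilde\phi_{\tau_j}\rangle=-\sum_{l\le j}(\mathbf Pa)_l,\qquad A=\mathcal Q(\mathbf Pa).$$
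By Birkhoff's theorem, $\mathbf P$ is an average of permutation matrices, so
$$E\Phi(\mathbf Pa)\le E\Phi(a)\quad\text{for every convex }\Phi.\tag{7}$$
This proves the first inequality. The second follows from Markov's inequality with $\beta=1-1/x$.

For sharpness, take no censoring and the covariate values $1,0,\dots,0$. Then $A$ is a Riemann sum that converges in law to $-1-\log\{U(1-U)\}$, with $U$ uniform. By Fatou's lemma, $\liminf_nEe^{\beta A}\ge e^{-\beta}\int_0^1\{u(1-u)\}^{-\beta}du$, which is asymptotic to $2/\{e(1-\beta)\}$. $\square$

### A.2. Null covariates

**Lemma 2.** *Assume (A1) and (A3), and let $X$ be null. Condition on responses whose censored fraction is $\hat\rho\le(1+\rho_0)/2$. With probability $1-O(e^{-2L})$,*
$$\hat\omega\lesssim r_n+\frac{\hat\rho L}{nr_n\log(n/L)},\qquad\check\omega\lesssim\frac Ln.$$

*Proof.* Condition also on the unordered covariate values. Theorem 1 with $\beta=1/2$ gives $A\le4L$ with probability at least $1-2e^{-2L}$.

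*Step 1: a deterministic bound.* The Kaplan–Meier jumps are nondecreasing and sum to at most one. At a grid level $\tau$, at least $m=\lfloor n(1-\hat\rho)\tau\rfloor$ deaths therefore have $\hat F(Y_i)\le\tau$, and so $\tilde\phi_{\tau i}=\tau-1$. Apart from $O(1)$ initial levels, $m\ge2$. Since $\tilde\phi_\tau$ sums to zero,
$$\|\tilde\phi_\tau\|^2\ge\frac{(1-\tau)^2mn}{n-m},\qquad\frac n{\|\tilde\phi_\tau\|^2}\lesssim\frac1{\tau(1-\tau)}+\frac{\hat\rho}{(1-\tau)^2}.\tag{8}$$

The vectors $\hat\phi_\tau$ and $\tilde\phi_\tau$ differ only at a death with $\hat F(Y_i-)<\tau\le\hat F(Y_i)$, and there by at most one. So the centered vector $\hat\phi^\circ_\tau$ satisfies $\|\hat\phi^\circ_\tau-\tilde\phi_\tau\|\le1$. Hence the sample correlation $\hat R_j$ of $X$ and $\hat\phi_{\tau_j}$ obeys $|\hat R_j|\le(|Z_j|+2)/\|\tilde\phi_{\tau_j}\|$. For $1/n\le z\le1/2$, it follows that
$$\sum_{\tau_j\le1-z}\hat R_j^2\lesssim A+\ell+\frac{\hat\rho}z+\frac{\hat\rho}n\sum_{\tau_j\le1-z}\frac{Z_j^2}{(1-\tau_j)^2}.\tag{9}$$

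*Step 2: the bound on $\hat\omega$.* Fix the entries of $a$ in any order. Let $U_i$ be independent uniforms, let $J$ index the $n-j$ smallest, and put $I_i=I(U_i\le1-\tau_j)$. By symmetry and $\sum_i a_i=0$,
$$E\Big(\sum_ia_iI_i\,\Big|\,J\Big)=\Big\{1-\frac{nE|\sum_iI_i-(n-j)|}{2j(n-j)}\Big\}\sum_{i\in J}a_i.$$
The factor in braces is at least $1-2^{-1/2}$, by the binomial variance.

A Bernoulli variable $I$ with mean $\theta$ satisfies
$$\log Ee^{\lambda(I-\theta)}\le\frac{(1-2\theta)\lambda^2}{4\log\{(1-\theta)/\theta\}}\lesssim\frac{\lambda^2}{\log(e/\theta)}$$
(Kearns and Saul 1998; Berend and Kontorovich 2013). Jensen's inequality and (7) now give $\log Ee^{\lambda Z_j}\lesssim\lambda^2/\log\{e/(1-\tau_j)\}$. Thus $Z_j^2$ has subexponential norm $\lesssim1/\log\{e/(1-\tau_j)\}$.

By the triangle inequality, the last term of (9) has subexponential norm $\lesssim\hat\rho/\{z\log(1/z)\}$. The levels above $1-z$ add at most $z$ to $\hat\omega$. Take $z=r_n$ and use $\log(n/L)\lesssim\log(1/r_n)\le L$ to obtain the first claim.

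*Step 3: blocks of risk sets.* By (9) with $z=1/2$, the levels up to $1/2$ contribute $\lesssim A+\ell$ to $n\check\omega$. To treat the others, let $s_0=1$ and let $\mathcal R_0$ be the whole sample. Given $s_l$, find the first death at which $\hat S\le s_l/2$. If it exists and $\hat S>0$ there, let $s_{l+1}$ be that value, and let $\mathcal R_{l+1}$ contain the subjects with larger $Y$. Otherwise stop.

We have $s_{l+1}\ge s_l/4$ and $s_l\ge1/n$, so there are $O(\ell)$ blocks. With $x_i=X_i-\bar X$ and $N_l=|\mathcal R_l|$, definition (2) gives $\sum_{\mathcal R_l}x_i^2\le\check\sigma^2N_l/s_l$.

Put $\tilde W_{\tau i}=1+\tilde\phi_{\tau i}/(1-\tau)$. For $\tau\ge1-s_l$, this is constant in $\tau$ if $i\notin\mathcal R_l$. If $i\in\mathcal R_l$, then
$$\tilde W_{\tau i}=\frac1{s_l}+\frac{\tilde\phi^{(l)}_{\tau'i}}{1-\tau},\qquad 1-\tau'=\frac{1-\tau}{s_l},\tag{10}$$
where $\tilde\phi^{(l)}$ is computed from the subsample $\mathcal R_l$.

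Let $D_l$ be the supremum of $|\sum_{\mathcal R_l}x_i\tilde\phi^{(l)}_{\tau'i}|/(\sum_{\mathcal R_l}x_i^2)^{1/2}$ over $\tau\in[1-s_l,1-s_{l+1}]$, or over $[1-s_l,1)$ for the last block. In the last block, $\tilde W_\tau$ is constant once $1-\tau\le s_l/2$. Summing increments gives
$$|\langle x,\tilde W_\tau\rangle|\le4\check\sigma\sum_{l:s_l\ge1-\tau}(N_l/s_l^3)^{1/2}D_l.$$

For grid levels $\tau\ge1/2$, (8) gives $\|\tilde W_\tau\|^2-n=\|\tilde W_\tau-1\|^2\gtrsim n$. By (10), $\tilde W_\tau$ has average $1/s_l$ on $\mathcal R_l$. Hence $\|\tilde W_\tau-1\|^2\gtrsim\|\tilde W_\tau\|^2\ge N_l/s_l^2$ for each $l$ in the sum.

Suppose $\hat\phi_\tau$ differs from $\tilde\phi_\tau$ at a death $i$. Then $x_i^2\le\check\sigma^2N(Y_i)/(1-\tau)$ by (2). The $N(Y_i)$ subjects at risk have $\hat w_\tau=1$, and at least $m-1\gtrsim n$ deaths have $\hat w_\tau=0$. So $\|\hat\phi_\tau^\circ\|^2\gtrsim N(Y_i)\ge1$, and consequently $\|\tilde\phi_\tau\|\lesssim\|\hat\phi^\circ_\tau\|$. In all cases,
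$$\frac{|\langle x,\hat\phi_\tau\rangle|}{\check\sigma\|\hat\phi^\circ_\tau\|}\lesssim(1-\tau)^{-1/2}+\sum_{l:s_l\ge1-\tau}s_l^{-1/2}D_l.$$
Squaring and averaging over the grid yields
$$n\check\omega\lesssim A+\ell+\sum_{l,l'}2^{-|l-l'|/2}D_lD_{l'}\lesssim A+\ell+\sum_lD_l^2.\tag{11}$$

*Step 4: the bound on $\check\omega$.* The largest absolute partial sum of a uniformly permuted centered unit vector is distributed as $\sup_u|\sum_ia_i\{I(U_i\le u)-u\}|$. Divided by $1-u$, the process inside is a martingale that equals a Rademacher sum at $u=1/2$. By Doob's inequality and symmetry, the supremum exceeds $y$ with probability at most $4e^{-y^2/2}$.

Given the covariate values outside $\mathcal R_l$, those inside are uniformly permuted. Centering them within $\mathcal R_l$ can only increase $D_l$. After centering, rounding $\tau'$ to the subsample's grid changes the ratio by at most one. So (7) shows that $e^{D_l^2/8}$ has bounded conditional expectation.

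Also, $D_l$ is determined by the values outside $\mathcal R_{l+1}$, since all members of $\mathcal R_{l+1}$ have the same score in block $l$. Successive conditioning gives $E\exp(\sum_lD_l^2/8)\le e^{O(\ell)}$. The second claim follows from (11). $\square$

### A.3. Non-null covariates

Let $EX=0$, $EX^2=1$, $G(u)=P(C\ge u)$ and $y(u)=P(Y\ge u)$. We use two bounds that hold uniformly over distributions (Gill 1983, Section 2):
$$\sup_{u\le Y_{(n)}}\frac{\hat S(u-)}{1-F(u)}=O_P(1),\qquad\sup_{u\le Y_{(n)}}\frac{ny(u)}{N(u)}=O_P(1).\tag{12}$$
They give $\check\sigma^2\le O_P(1)\sup_u\sum_i(1+X_i^2)I(C_i\ge u)/\{nG(u)\}$. The process in the supremum is a nonnegative martingale with mean two, so
$$\check\sigma^2=O_P(1).\tag{13}$$

Replacing $T,C$ by $F(T),F(C)$ almost surely changes neither $\omega$ nor $\hat\omega$, so let $T$ be uniform. Then $\phi_\tau=(1-\tau)(W_\tau-1)$, where $W_\tau=I(T\ge\tau\wedge C)/\{1-(\tau\wedge C)\}$ is a martingale with variance
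$$V(\tau)=\int_0^\tau\frac{G(u)}{(1-u)^2}du\ge(1-\rho_0)\tau.$$
Write $v(\tau)=\operatorname{Var}(\phi_\tau)=\tau(1-\tau)\Gamma(\tau)$. The function $\Gamma(\tau)=(1-\tau)V(\tau)/\tau$ is a weighted average of $G$ on $[0,\tau]$; set $\Gamma(0)=1$. Treating $u\le1/2$ and $u>1/2$ separately gives
$$G(\tau)\le\Gamma(\tau)\le\Gamma(u)\lesssim\frac{1-u}{1-\tau}\Gamma(\tau),\qquad u\le\tau.\tag{14}$$
Put $\eta=\ell^2/n$ and $u_*=\sup\{u:y(u)\ge\eta\}$. Then $y(u_*)\ge\eta\ge P(Y>u_*)$.

**Lemma 3.** *Assume (A1). For each $\epsilon>0$ there is $K$ such that, for large $n$, with probability at least $1-\epsilon$,*
$$|\hat F(u)-u|+\frac1n\le e(u):=K\sqrt{\frac{\ell(u\vee\eta)(1-u)}{nG(u)}}\quad\text{for all }u\le u_*.$$
*Moreover, $e(u)=o\{(u\vee\eta)(1-u)\}$ uniformly on $[0,u_*]$.*

*Proof.* The martingale $M(u)=\hat S(u)/(1-u)-1$, stopped at $Y_{(n)}$, has predictable variation $\int\hat S(u-)^2\{(1-u)^3N(u)\}^{-1}du$ (Gill 1983). Restrict its integrand to times at which both ratios in (12) are at most a large constant $K_1$. With high probability this changes nothing, and now $d\langle M\rangle\le K_1^3\,d\alpha/n$, where
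$$\alpha(u)=\eta+\int_0^u\frac{dz}{(1-z)^2G(z)}\le\frac{2(u\vee\eta)}{y(u)}.$$
The function $\alpha$ doubles $O(\ell)$ times on $[0,u_*]$. Doob's inequality on each doubling interval gives $\sup_{u\le u_*}nM^2/\alpha=O_P(\ell)$. Since $P(Y_{(n)}<u_*)\to0$, the first claim follows.

Finally, $1-\rho_0\le P(\delta=1)\le u+y(u)$. Hence $(u\vee\eta)y(u)\gtrsim\eta$ on $[0,u_*]$, which gives the second claim. $\square$

In particular, with probability tending to one, $\hat S(u)/(1-u)\in[1/2,2]$ on $[0,u_*]$. On that event, whenever $1-\tau\ge(1-u_*)/3$,
$$\hat w_{\tau i}\le3g_\tau(Y_i),\quad\text{where }g_\tau(u)=\min\Big(1,\frac{1-\tau}{1-u}\Big),\quad Eg_\tau^2(Y)=(1-\tau)^2\{1+2V(\tau)\}.\tag{15}$$

**Lemma 4.** *Assume (A1) and $n\omega/\ell^4\to\infty$. Then $\omega=O_P(\check\omega)$. Without censoring, $\hat\sigma^2\hat\omega\ge\{1-o_P(1)\}\omega$.*

*Proof. Step 1: truncation.* Let $R(\tau)=E(XW_\tau)/V(\tau)^{1/2}$, so that $\omega=\int_0^1R^2$. For $u\le\tau$, the increment $W_\tau-W_u$ vanishes unless $C\ge u$, and has variance at most $V(\tau)$. As $X$ is independent of $C$, the Cauchy–Schwarz inequality gives $|R(\tau)|\le|R(u)|+G(u)^{1/2}$.

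Put $b=(1+u_*)/2$ and $\omega'=\int_\eta^bR^2$. Pair each $\tau>b$ with $u=\tau-(1-b)$, and use $\int_{u_*}^bG\le\eta$. This gives $\omega\le3\omega'+3\eta$. Without censoring, $\omega\le\omega'+2\eta$.

*Step 2: a linear statistic.* Let $h=R/\sqrt{v\omega'}$ on $[\eta,b]$ and $h=0$ elsewhere, so that $\int h^2v=1$. Put $h_j=n\int_{\tau_{j-1}}^{\tau_j}h$ and
$$\zeta_i=\int h(\tau)w_{\tau i}\,d\tau,\qquad\hat\zeta_i=\frac1n\sum_jh_j\hat w_{\tau_ji}.$$
Then $E(X\zeta)=\sqrt{\omega'}$, and by the Cauchy–Schwarz inequality
$$\widehat{\operatorname{cov}}^2(X,\hat\zeta)\le\hat\sigma^2\hat\omega\cdot\frac1n\sum_jh_j^2\hat v_j.\tag{16}$$

Let $f(u)=\int_0^uh$ and $f_n(u)=f(\lfloor nu\rfloor/n)$, and let a bar denote the average over $(u,1)$. For a death, $\zeta_i=f(Y_i)$ and $\hat\zeta_i=f_n(\hat F(Y_i))$. For a censored subject, the same formulas hold with $\bar f$ and $\bar f_n$.

Put $H(u)=\int_0^u|h|$ and $\Gamma_*(u)=\Gamma(u\wedge u_*)$. The Cauchy–Schwarz inequality and (14) give
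$$H(u)+\bar H(u)\lesssim\{\ell/\Gamma_*(u)\}^{1/2}.\tag{17}$$
We have $\Gamma_*(Y)\ge G(C)\vee\eta$ and $P\{G(C)\le z\}\le z$. By independence,
$$E\{(1+X^2)/\Gamma_*(Y)\}\lesssim\ell.\tag{18}$$
Chebyshev's inequality now gives $\widehat{\operatorname{cov}}(X,\zeta)=\sqrt{\omega'}+O_P(\ell/\sqrt n)$.

*Step 3: the plug-in error.* Work on the event of Lemma 3, allowing constants to depend on $K$. We bound $\Delta_i=\Gamma_*(Y_i)(\hat\zeta_i-\zeta_i)^2$ in three cases, writing $u=Y_i$.

If $u>u_*$, then $\Delta_i\lesssim\ell$ by (17). This case has probability at most $\eta$.

If $u\le u_*$ is a death time, then $|\hat\zeta_i-\zeta_i|\le\int_{u-e(u)}^{u+e(u)}|h|$. This vanishes for $u\le\eta/2$. Otherwise $v$ is comparable to $v(u)$ on the range of integration, by (14). So $\Delta_i\lesssim\ell\,h^*(u)^2/\{nG(u)\}$, where $h^*$ is the Hardy–Littlewood maximal function of $|h|\sqrt v$. Deaths have subdensity $G$ and $\int(h^*)^2\lesssim1$, so this bound has mean $O(\ell/n)$.

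If $u\le u_*$ is a censoring time, use $\bar f'(z)=(\bar f-f)(z)/(1-z)$ and $\int|f_n-f|\le H(1)/n$. With (14) and (17), they give
$$\Delta_i\lesssim\frac{\ell\,e(u)^2}{(1-u)^2}+\frac{\ell}{n^2(1-u)(1-u_*)}\lesssim\frac{\ell^2}{ny(u)}.$$
Since $y(u)\ge\eta$ and $P\{y(Y)\le z\}\le z$, this bound has mean $O(\ell^3/n)$.

Altogether, $n^{-1}\sum_i\Delta_i=O_P(\ell^3/n)$. By (18) and the Cauchy–Schwarz inequality,
$$\widehat{\operatorname{cov}}(X,\hat\zeta)=\sqrt{\omega'}+O_P(\ell^2/\sqrt n)=\{1+o_P(1)\}\sqrt{\omega'}.$$

*Step 4: the denominator.* For $\tau_j\le1/2$, we have $\sqrt{\hat v_j}\le(\|\tilde\phi_{\tau_j}\|+1)/\sqrt n\le2\sqrt{\tau_j}\lesssim\sqrt{v(\tau_j)}$. For $\tau_j>1/2$ with $h_j\ne0$, (15) bounds $\hat v_j$ by a variable with mean $\lesssim v(\tau_j)$. Also $n^{-1}\sum_jh_j^2v(\tau_j)\lesssim\int h^2v=1$. The last factor in (16) is therefore $O_P(1)$, and (13) gives $\omega=O_P(\check\omega)$.

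Without censoring, $\hat v_j=\tau_{j-1}(1-\tau_{j-1})$, so that factor is at most $1+o(1)$. $\square$

### A.4. The screening limits

**Proof of Proposition 1.** Write $m,t,B,\rho$ for $m_n,t_n,B_n,\rho_n$. Put $\theta=2$ in Example 1 and $\theta=2\ell$ in Example 2. In both examples, direct integration gives
$$y(1-t)=t^2/\rho=m/n>\eta,\qquad1+V(1-t)\le\theta/\rho.$$
Let $\mathcal K=\{i:Y_i\ge1-t\}$. By Lemma 3, (15) and Chebyshev's inequality, with probability tending to one $|\mathcal K|\sim m$ and, for all $\tau\in[1-3t,1-2t]$,
$$\hat w_{\tau i}=1\ \ (i\in\mathcal K),\qquad\|\hat w_\tau\|^2\le81\sum_ig_{1-t}^2(Y_i)\le243\,m\theta.\tag{19}$$
At these levels the sample mean of $\hat w_\tau$ is at most $3t+1/n$.

Condition on such responses. For a covariate column $x$, the quantity $\|x\|_*=\hat\sigma\sqrt{\hat\omega}$ is a seminorm bounded by $\hat\sigma$. A column of independent standardized entries has $E\|x\|_*^2\le1/n$.

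By (5), a null column $x$ has all its entries on $\mathcal K$ in $[B/2,2B]$ with probability at least $B^{-2\nu m}\ge e^{-L/2}$. Given this event, form $x'$ by redrawing those entries from the null law. Then $\|x'\|_*=O_P(n^{-1/2})$, and $\sum_{\mathcal K}(x_i-x_i')\ge mB/3$ with probability tending to one.

At each level in (19), it follows that $\widehat{\operatorname{cov}}^2(x-x',\hat\phi_\tau)\ge m/(16n)$. There are at least $nt-1$ such grid levels, so $\|x-x'\|_*^2\gtrsim t/\theta$. Note that $nt/\theta\to\infty$. By Markov's inequality, $n^{-1}\sum_ix_i^2\le10$ with conditional probability at least $1/2$.

Consequently, for an absolute $c_1>0$, each null covariate has $\hat\omega_k\ge c_1t/\theta$ with probability at least $e^{-L/2}/3$. These events are independent given the responses. Since $p=de^L$, more than $d$ of them occur with probability tending to one.

For the active covariate, (3) gives $\|X_1\|_*\le\{1+o_P(1)\}\gamma+O_P(n^{-1/2})$, and $\hat\sigma_1\to1$ in probability. Take $c_0=c_1/4$, so that $\gamma^2=c_1t/(2\theta)$. Then $\hat\omega_1<c_1t/\theta$ with probability tending to one, and $X_1$ is discarded. $\square$

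**Proof of Theorems 2 and 3.** We begin with the upper bounds. By (A1), $\hat\rho=O_P(\rho_n)$, and $\hat\rho\le(1+\rho_0)/2$ with probability tending to one. The two thresholds in Lemma 2 are thus $O_P(r_n)$ and $O(L/n)$. Given the responses, the expected number of null covariates above either threshold is $O(pe^{-2L})=o(d)$.

By Markov's inequality and (A2), with probability tending to one fewer than $d$ covariates exceed the threshold, so all of them are kept. Lemma 4 and $\check\omega_k\le\hat\omega_k$ now prove Theorem 2(i) and Theorem 3(i).

For Theorem 3(iii), use the threshold $x/n$ with $x=(1+\epsilon/2)L$. By Theorem 1, the expected number of null covariates above it is at most $pxe^{1-x}=o(d)$. The kurtosis condition gives $\hat\sigma_k^2/\operatorname{Var}(X_k)\to1$ in probability, and Lemma 4 completes the argument.

For Theorem 3(ii), let $P_k$ be Example 3 with the active covariate in position $k$. Let $P_0$ make all covariates null and standard normal. Under $P_k$,
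$$\log\frac{dP_k}{dP_0}=\frac12\sum_i(X_{ik}^2-\varepsilon_i^2)-\frac n2\log(1-\gamma^2)$$
has mean $(1-\epsilon+o(1))L$ and variance $O(L)$. For any selected set $\mathcal S$ with $|\mathcal S|\le d$, therefore,
$$\frac1p\sum_kP_k(k\in\mathcal S)\le o(1)+\frac{e^{(1-\epsilon/2)L}}p\sum_kP_0(k\in\mathcal S)\le o(1)+e^{-\epsilon L/2}\to0.$$

It remains to prove Theorem 2(ii). If $\rho_n\ge(L/n)\log(n/L)$, use Example 1 with $\nu=4$, together with Proposition 1 and (4). Otherwise $r_n\le2L/n$, and Theorem 3(ii) with $\epsilon=1/2$ applies. Splitting the sequence of sample sizes into these two cases finishes the proof. $\square$
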